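\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\Ub}{\bar{\mathcal{U}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of the Mean Field Limit of the SQ(2) Scheme in Heterogeneous Processor Sharing Systems with Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Mukhopadhyay and Mazumdar on the power-of-two, or SQ(2), scheme for processor sharing servers with finitely many speeds. The theorem assumes Poisson arrivals, exponential job sizes, and that in the large system limit every group of server classes has more capacity than the traffic that uniform sampling forces on it. It states that the mean field has a unique summable equilibrium, that this equilibrium has doubly exponential tails and attracts all summable initial states, and that the stationary distributions of the finite systems converge to it. We construct the equilibrium by iterating one order-preserving map from the empty state. The stationary limit then follows from the balance equations, without a process-level limit, global attraction, or a uniform moment bound. Under the same assumptions, the same map gives attraction from every initial distribution, even one with infinite mean. We also give a direct proof of the known stability criterion for general job sizes with finite mean.
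\end{abstract}

\section{Introduction}

A dispatcher in a large server farm cannot poll every server before placing a job. Under the SQ(2) scheme it polls two at random and picks the one with fewer jobs. For identical servers and exponential job sizes, Vvedenskaya {\em et al.}~\cite{VDK} and Mitzenmacher~\cite{Mitz} showed that the stationary occupancy then has a doubly exponential tail in the large system limit, and they found this tail in closed form.

Mukhopadhyay and Mazumdar~\cite{MM} extended the result to processor sharing (PS) servers of several speeds. Here the stability region can shrink and the closed form is lost. Their main theorem, which is spread over Propositions~1--5 of~\cite{MM}, is restated as Theorem~\ref{thm:main} below. Their proof takes stability from a theorem of Bramson~\cite{Bramson} and finds the equilibrium by a shooting argument, written out for two speeds. For global attraction and for the convergence of the stationary distributions it refers to the arguments of Martin and Suhov~\cite{MS}.

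The later proofs for heterogeneous servers that we know of follow the same plan. One proves convergence to the mean field on finite time intervals, finds an equilibrium, shows that it attracts all summable states, and bounds the stationary queues uniformly in the system size so that the limits can be interchanged. This is done in~\cite{MKM} for schemes that sample from every class, and by Zhao {\em et al.}~\cite{ZMW} for a more general model with compatibility constraints. Two other approaches also pass through the dynamics. For identical servers, Rutten and Mukherjee~\cite{RM} combine a mixing bound with a process-level limit. Ying~\cite{Ying} uses Stein's method and exponential stability of the mean field, and applies the result to heterogeneous servers with buffers of size two.

In this paper we obtain the stationary limit without the dynamics. A step of suitable length along the mean field drift is an order-preserving map $F$, and its iterates from the empty state increase to an equilibrium $\mf P$. Let $\mf X$ be a limit in distribution of the stationary states. One test function shows that $\mf X\ge\mf v$ implies $\mf X\ge F(\mf v)$, so $\mf X\ge\mf P$. Conservation of flow at each occupancy level then forces $\mf X=\mf P$. The same final step proves global attraction when it is applied to the upper limit of a trajectory. No shooting argument, comparison theorem for differential equations, or moment estimate along trajectories is needed.

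Several of the techniques come from earlier work. The closest in outline is Stolyar's analysis of pull-based routing~\cite{Stolyar}. He bounds stationary limits from below by the equilibrium reached from the empty state, using monotone coupling and fluid limits, and then shows that the bound is attained. Improving stationary bounds step by step through drift arguments is the idea of iterative state space collapse, used for identical servers in heavy traffic in~\cite{LGY,VCM}. Monotonicity and induction on the occupancy level go back to~\cite{VDK,MS}. The map $F$ is a uniformization, and treating upper and lower limits as sub- and supersolutions is the device of Barles and Perthame~\cite{BP}. The stability criterion is due to Foss and Chernova~\cite{FC} and Bramson~\cite{Bramson}. The quadratic drift argument for it is standard (see~\cite{HM}), and our Lyapunov function for general job sizes is a simplified form, for PS, of the one in~\cite{Bramson}. The finite-time limit is Kurtz's martingale argument~\cite{EK}. What we add is the reduction of existence, uniqueness, attraction, and the stationary limit to Lemmas~\ref{lem:load}--\ref{lem:ident}. Only textbook facts are used without proof.

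The hybrid scheme of~\cite{MM} and its insensitivity statement, which assumes asymptotic independence, are separate results and are not treated here.

Section~\ref{sec:model} describes the model and states the theorem. Section~\ref{sec:analysis} presents the analysis and contains the whole proof of the stationary limit. Section~\ref{sec:conclusion} concludes. The appendices prove stability for general job sizes and the statements about trajectories.

\section{System Model}
\label{sec:model}

\subsection{The SQ(2) scheme}

There are $N\ge2$ PS servers in classes indexed by $\J=\{1,\dots,M\}$. Class $j$ has $N\gamma_j$ servers of speed $C_j>0$. The proportions $\gamma_j>0$ are fixed, and $N$ ranges over the values for which all $N\gamma_j$ are integers. Arrivals are Poisson of rate $N\lambda>0$. Job sizes are positive, i.i.d.\ with mean $1/\mu$, and independent of the arrivals and the sampling. Each job samples two servers uniformly and joins the one with fewer jobs, with a fair coin deciding ties. We write $\mu_j=\mu C_j$ and $\mu_{\min}=\min_j\mu_j$, and $q_i$ denotes the number of jobs at server $i$.

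The stability analysis of~\cite{MM} samples without replacement, while the generator used there corresponds to sampling with replacement. We cover both, setting $\eta=1/(N-1)$ in the first case and $\eta=0$ in the second. Both samples fall in a given fraction $s$ of the servers with probability
\[
\varphi_N(s)=s^2-\eta\, s(1-s).
\]
With $\gamma_\I=\sum_{j\in\I}\gamma_j$, define the loads
\begin{equation}
\rho_N=\max_{\emptyset\ne\I\subseteq\J}\frac{\lambda\varphi_N(\gamma_\I)}{\sum_{j\in\I}\gamma_j\mu_j},
\qquad
\rho=\max_{\emptyset\ne\I\subseteq\J}\frac{\lambda\gamma_\I^2}{\sum_{j\in\I}\gamma_j\mu_j}.
\label{eq:rho}
\end{equation}
Then $\rho_N$ is nondecreasing in $N$ and tends to $\rho$. The condition $\rho<1$ is the hypothesis $\lambda\in\Lambda_\infty$ of~\cite{MM}.

\subsection{The mean field and the main theorem}

Let $\Ub$ be the set of sequences $1=g_0\ge g_1\ge\dots\ge0$, and let $\U$ be the set of summable ones. We order $\Ub^M$ coordinatewise and use the norm $\|\mf u\|=\sup_{j,n}|u_n^{(j)}|/(n+1)$. Convergence in $\Ub^M$ is then coordinatewise convergence, and $\Ub^M$ is compact. Its least element is the empty state $\mf e$, with $e_n^{(j)}=0$ for $n\ge1$. Put
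\[
s_n(\mf u)=\sum_{j}\gamma_j u_n^{(j)},\qquad d_n(\mf u)=\sum_j\gamma_j\mu_j u_n^{(j)},
\]
and let $s_\infty,d_\infty$ be the limits as $n\to\infty$. Note that $d_0=\sum_j\gamma_j\mu_j$ is a constant. We call $\mf u$ {\em proper} if $d_\infty(\mf u)=0$, that is, if $u_n^{(j)}\to0$ for every $j$. Every point of $\U^M$ is proper.

The coordinate $x_n^{(j)}$ of the process $\mf x_N(t)\in\Ub^M$ is the fraction of class $j$ servers with at least $n$ jobs. For exponential job sizes, $\mf x_N$ is an irreducible Markov chain with bounded rates on the states with finitely many jobs. Its generator is denoted by $\mf A_N$. The mean field is the system
\begin{equation}
\dot{\mf u}=\mf h(\mf u),\qquad \mf u(0)=\mf g,
\label{eq:ode}
\end{equation}
where $h_0^{(j)}=0$ and, for $n\ge1$,
\begin{equation}
h_n^{(j)}(\mf u)=\lambda\big(u_{n-1}^{(j)}-u_n^{(j)}\big)(s_{n-1}+s_n)-\mu_j\big(u_n^{(j)}-u_{n+1}^{(j)}\big).
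\label{eq:h}
\end{equation}
For every $n\ge1$ this is the same polynomial in the coordinates at levels $n-1,n,n+1$, so $\mf h$ is Lipschitz on $\Ub^M$. An {\em equilibrium} is a zero of $\mf h$ in $\Ub^M$.

\begin{theorem}[Mukhopadhyay and Mazumdar~\cite{MM}]
\label{thm:main}
Let the job sizes be exponential and let $\rho<1$.

i) For every $N$, the chain $\mf x_N$ is positive recurrent, and so has a unique invariant law $\pi_N$.

ii) There is exactly one equilibrium $\mf P$ in $\U^M$, and it decays doubly exponentially.

iii) For each $\mf g\in\Ub^M$, the system~\eqref{eq:ode} has a unique solution $\mf u(\cdot,\mf g)$ in $\Ub^M$, and $\mf x_N(0)\Rightarrow\mf g$ implies $\mf x_N\Rightarrow\mf u(\cdot,\mf g)$. If $\mf g\in\U^M$, then $\mf u(t,\mf g)\to\mf P$ as $t\to\infty$.

iv) $\pi_N\Rightarrow\delta_{\mf P}$ as $N\to\infty$.
\end{theorem}

\section{Analysis}
\label{sec:analysis}

Theorem~\ref{thm:main} is contained in Propositions~\ref{prop:stab}--\ref{prop:limit}, which follow the order of~\cite{MM}. The proof of the stationary limit, Proposition~\ref{prop:limit}, does not use Propositions~\ref{prop:ode} and~\ref{prop:process}.

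\subsection{Stability}

The load condition is used in the following form.

\begin{lemma}
\label{lem:load}
On $\Ub^M$ we have $\lambda s_n^2\le\rho\, d_n$ and $\lambda\varphi_N(s_n)\le\rho_N d_n$ for all $n\ge0$.
\end{lemma}

\begin{IEEEproof}
In each case the left side minus the right side is a convex function of $(u_n^{(j)})_{j\in\J}\in[0,1]^M$. By~\eqref{eq:rho} it is nonpositive at the vertices of the cube, and hence on the whole cube.
\end{IEEEproof}

\begin{proposition}
\label{prop:stab}
For any job size distribution with mean $1/\mu$, the system with $N$ servers is stable (positive Harris recurrent) if and only if $\rho_N<1$. In particular, it is stable for every $N$ when $\rho<1$.
\end{proposition}

\begin{IEEEproof}
Theorem~\ref{thm:main} needs only sufficiency for exponential sizes, which we prove here. The full statement is proved in Appendix~\ref{app:stab}.

A job joins a server with at least $n$ jobs exactly when both sampled servers have at least $n$ jobs. Hence $Y_n=\sum_i(q_i-n)^+$ rises by one at rate $N\lambda\varphi_N(s_n)$ and falls by one at rate $Nd_{n+1}$. By Lemma~\ref{lem:load},
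\[
\mf A_N\sum_{n\ge0}Y_n=N\sum_{n\ge0}\big(\lambda\varphi_N(s_n)-d_{n+1}\big)\le N\lambda-(1-\rho_N)N\sum_{n\ge1}d_n .
\]
Since $N\sum_{n\ge1}d_n\ge\mu_{\min}\sum_iq_i$, this is at most $-1$ outside a finite set. Foster's criterion gives positive recurrence.
\end{IEEEproof}

\begin{remark}
The stability regions therefore decrease with $N$. Taking $\I=\J$ shows that they lie in $\{\lambda<\sum_j\gamma_j\mu_j\}$. Proposition~1 of~\cite{MM} identifies their intersection with $\{\lambda:\rho<1\}$. This is exact for sampling with replacement, where $\rho_N=\rho$. Without replacement the intersection may also contain the endpoint $\rho=1$. For example, if $\gamma_1=\gamma_2=1/2$, $\mu_1=5/3$, $\mu_2=1/3$, and $\lambda=2/3$, then $\rho_N<1=\rho$ for all $N$.
\end{remark}

\subsection{Mean Field Analysis}

For the rest of this section the job sizes are exponential. Define
\[
F(\mf u)=\mf u+\mf h(\mf u)/\beta,\qquad \beta=2\lambda+\max_j\mu_j .
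\]
The map $F$ is continuous, and its fixed points are the equilibria.

\begin{lemma}
\label{lem:map}
$F$ maps $\Ub^M$ into itself and preserves order. If $\mf v\le F(\mf v)$, then
\begin{equation}
d_{n+1}(\mf v)\le\lambda s_n(\mf v)^2+d_\infty(\mf v)\quad\text{for all }n\ge0.
\label{eq:sub}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $j$ and drop the superscript. With $a_n=\lambda(s_{n-1}+s_n)/\beta$ and $b=\mu_j/\beta$ we have $a_n+b\le1$, so
\begin{equation}
F(\mf u)_n=a_nu_{n-1}+(1-a_n-b)u_n+b\,u_{n+1},\qquad n\ge1,
\label{eq:avg}
\end{equation}
is a weighted average. It lies in $[0,1]$, and
\[
F(\mf u)_n\ge(1-b)u_n+b\,u_{n+1}\ge a_{n+1}u_n+(1-a_{n+1})u_{n+1}\ge F(\mf u)_{n+1}.
\]
Thus $F(\mf u)\in\Ub^M$. Raising $\mf u$ raises $a_n$, which moves weight from $u_n$ to the larger entry $u_{n-1}$, and it also raises the entries being averaged. So $F$ preserves order. Finally,~\eqref{eq:h} telescopes:
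\begin{equation}
\sum_{m>n}\sum_j\gamma_jh_m^{(j)}=\lambda(s_n^2-s_\infty^2)-(d_{n+1}-d_\infty).
\label{eq:tel}
\end{equation}
If $\mf v\le F(\mf v)$, the left side is nonnegative at $\mf v$, which gives~\eqref{eq:sub}.
\end{IEEEproof}

\begin{proposition}
\label{prop:eq}
i) Every proper equilibrium $\mf Q$ satisfies, for $n\ge0$ and $j\in\J$,
\begin{align}
d_{n+1}&=\lambda s_n^2,\label{eq:flow}\\
\mu_jQ_{n+1}^{(j)}&=\lambda Q_n^{(j)}s_n+\lambda\sum_{l\ge n}\big(Q_l^{(j)}s_{l+1}-Q_{l+1}^{(j)}s_l\big),\label{eq:class}
\end{align}
where $s$ and $d$ are evaluated at $\mf Q$. Moreover, $Q_n^{(j)}=O(\omega^{2^n})$ for some $\omega\in(0,1)$.

ii) If $\rho<1$, the iterates $F^k(\mf e)$ increase to an equilibrium $\mf P\in\U^M$.
\end{proposition}

\begin{IEEEproof}
i) Equation~\eqref{eq:flow} is~\eqref{eq:tel} at $\mf Q$, and~\eqref{eq:class} is the sum of the equations $h_{l+1}^{(j)}(\mf Q)=0$ over $l\ge n$. With $\kappa=\lambda/\mu_{\min}^2$, equation~\eqref{eq:flow} gives $\kappa d_{n+1}\le(\kappa d_n)^2$. Choose $L$ with $\kappa d_L\le1/2$. Then $\kappa d_n\le2^{-2^{n-L}}$ for $n\ge L$.

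ii) Since $\mf e\le F(\mf e)$, the iterates increase, and by continuity their limit $\mf P$ is a fixed point. Each iterate $\mf v=F^k(\mf e)$ satisfies $\mf v\le F(\mf v)$, and by~\eqref{eq:avg} it vanishes above level $k$. Hence~\eqref{eq:sub} and Lemma~\ref{lem:load} give $d_{n+1}(\mf v)\le\rho\,d_n(\mf v)$. Letting $k\to\infty$, we get $d_n(\mf P)\le\rho^nd_0$.
\end{IEEEproof}

The next lemma is the last step in the proofs of uniqueness, attraction, and the stationary limit.

\begin{lemma}
\label{lem:ident}
Let $\rho<1$, and let $\mf X$ be a random or deterministic element of $\Ub^M$ such that
\[
\mf X\ge\mf P\ \text{ a.s.}\qquad\text{and}\qquad \E\,d_{n+1}(\mf X)\le\lambda\,\E\big[s_n(\mf X)^2\big]\ \text{ for all }n\ge0 .
\]
Then $\mf X=\mf P$ a.s.
\end{lemma}

\begin{IEEEproof}
The two agree at level $0$. If they agree a.s.\ at level $n$, then by~\eqref{eq:flow}
\[
\E\,d_{n+1}(\mf X)\le\lambda s_n(\mf P)^2=d_{n+1}(\mf P).
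\]
Since $\mf X\ge\mf P$ and all the weights $\gamma_j\mu_j$ are positive, they agree a.s.\ at level $n+1$.
\end{IEEEproof}

\begin{proposition}
\label{prop:ode}
i) For each $\mf g\in\Ub^M$, the system~\eqref{eq:ode} has a unique solution $\mf u(t,\mf g)$, $t\ge0$, in $\Ub^M$.

ii) If $\rho<1$, then $\mf P$ is the only proper equilibrium.

iii) If $\rho<1$, then $\mf u(t,\mf g)\to\mf P$ as $t\to\infty$ if and only if $\mf g$ is proper.
\end{proposition}

\begin{IEEEproof}
If $\mf v\ge F(\mf v)$, then $\mf v\ge F^k(\mf v)\ge F^k(\mf e)$ for all $k$. Thus
\begin{equation}
\mf v\ge F(\mf v)\quad\text{implies}\quad\mf v\ge\mf P.
\label{eq:super}
\end{equation}
Part ii) follows from~\eqref{eq:super},~\eqref{eq:flow}, and Lemma~\ref{lem:ident}. Parts i) and iii) are proved in Appendix~\ref{app:ode}.
\end{IEEEproof}

We now relate the finite system to $\mf h$. Counting the sampled pairs that send a job to a given server with $n-1$ jobs shows that this server receives jobs at rate $\lambda[(1+\eta)(s_{n-1}+s_n)-\eta]$. So for $n\ge1$ the coordinate $x_n^{(j)}$ moves up and down by $1/(N\gamma_j)$ at the respective rates
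\[
N\gamma_j\lambda\big(x_{n-1}^{(j)}-x_n^{(j)}\big)\big[(1+\eta)(s_{n-1}+s_n)-\eta\big]
\quad\text{and}\quad
N\gamma_j\mu_j\big(x_n^{(j)}-x_{n+1}^{(j)}\big).
\]
If $f:[0,1]\to\mathbb R$ has a Lipschitz derivative, Taylor's formula gives
\begin{equation}
\mf A_N\big[f(x_n^{(j)})\big]=f'(x_n^{(j)})\,h_n^{(j)}(\mf x)+O(1/N),
\label{eq:gen}
\end{equation}
uniformly in $\mf x$, $j$, and $n$.

\begin{proposition}
\label{prop:process}
For each $t_0<\infty$ there is a constant $c$ such that, for all $N$, all $\mf g\in\Ub^M$, and all initial laws,
\[
\E\sup_{t\le t_0}\|\mf x_N(t)-\mf u(t,\mf g)\|\le c\,\big(\E\|\mf x_N(0)-\mf g\|+N^{-1/2}\big).
\]
Hence $\mf x_N(0)\Rightarrow\mf g$ implies $\mf x_N\Rightarrow\mf u(\cdot,\mf g)$. Also, for continuous $f:\Ub^M\to\mathbb R$, the difference $\E[f(\mf x_N(t))\mid\mf x_N(0)=\mf g]-f(\mf u(t,\mf g))$ tends to zero uniformly in $t\le t_0$ and in the state $\mf g$ of the chain.
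\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:process}.
\end{IEEEproof}

\begin{proposition}
\label{prop:limit}
If $\rho<1$, then $\pi_N\Rightarrow\delta_{\mf P}$.
\end{proposition}

\begin{IEEEproof}
Let $\mf X$ have the law of a subsequential weak limit of $\pi_N$. As $\Ub^M$ is compact, it suffices to show that $\mf X=\mf P$ a.s. We check the two hypotheses of Lemma~\ref{lem:ident} using the balance equations $\E_{\pi_N}\mf A_NG=0$. These hold for all bounded $G$ because the rates are bounded.

First suppose that $\mf X\ge\mf v$ a.s.\ for some fixed $\mf v\in\Ub^M$. Fix $j$ and $n\ge1$, and put $c=F(\mf v)_n^{(j)}$. Since $F$ preserves order,
\[
h_n^{(j)}(\mf X)=\beta\big(F(\mf X)_n^{(j)}-X_n^{(j)}\big)\ge\beta\big(c-X_n^{(j)}\big).
\]
Take $f'(y)=(c-y)^+$ in~\eqref{eq:gen}, integrate against $\pi_N$, and pass to the limit:
\[
0=\E\Big[(c-X_n^{(j)})^+\,h_n^{(j)}(\mf X)\Big]\ge\beta\,\E\Big[\big((c-X_n^{(j)})^+\big)^2\Big].
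\]
Hence $X_n^{(j)}\ge c$ a.s., and so $\mf X\ge F(\mf v)$ a.s. Starting from $\mf v=\mf e$ and iterating, we obtain $\mf X\ge\mf P$ a.s.

Next take $G=\min(Y_n,m)$, with $Y_n$ as in the proof of Proposition~\ref{prop:stab}, and let $m\to\infty$. This equates the mean rates at which $Y_n$ falls and rises:
\begin{equation}
\E_{\pi_N}d_{n+1}=\lambda\,\E_{\pi_N}\varphi_N(s_n).
\label{eq:balance}
\end{equation}
Since $\varphi_N(s)\to s^2$ uniformly on $[0,1]$, we get $\E\,d_{n+1}(\mf X)=\lambda\E[s_n(\mf X)^2]$. Lemma~\ref{lem:ident} now gives $\mf X=\mf P$.
\end{IEEEproof}

\begin{remark}
Let $\rho<1$ and $\mf x_N(0)\Rightarrow\mf g$ with $\mf g$ proper. By the propositions above, $\mf x_N(t)$ converges weakly to $\mf P$ whichever of the limits $N\to\infty$ and $t\to\infty$ is taken first.
\end{remark}

The delay formula of~\cite{MM} also follows, as a limit of the finite systems.

\begin{proposition}
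If $\rho<1$, the stationary mean sojourn time with $N$ servers and exponential job sizes converges to $\frac1\lambda\sum_j\sum_{n\ge1}\gamma_jP_n^{(j)}$.
\end{proposition}

\begin{IEEEproof}
By Little's law it equals $\lambda^{-1}\sum_{n\ge1}\E_{\pi_N}s_n$. By~\eqref{eq:balance} and Lemma~\ref{lem:load}, $\mu_{\min}\E_{\pi_N}s_n\le\E_{\pi_N}d_n\le\rho^nd_0$. Apply Proposition~\ref{prop:limit} and dominated convergence.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For exponential job sizes and $\rho<1$, the stationary limit of the heterogeneous SQ(2) scheme follows from three facts. The load condition extends by convexity from groups of classes to all states, a short step along the drift preserves order, and flow is conserved at every level. These facts also give the existence and uniqueness of the summable equilibrium for any number of speeds, and they show that its basin of attraction is the set of proper states. For other job size distributions we have proved only the stability criterion.

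\appendix

\subsection{Proof of Proposition~\ref{prop:stab} for general job sizes}
\label{app:stab}

The Markov state now lists the residual sizes of the jobs at each server. Let $C_{(i)}$ be the speed of server $i$, let $W$ be the total residual work, and let $S$ be a generic job size. If $W\le w$, the system empties within time $t_w=w/\min_jC_j$ provided that no job arrives. This event has probability $p_w=e^{-N\lambda t_w}$.

{\em Sufficiency.} Let $\rho_N<1$. Choose $y_k\ge k$ with $\E(S-y_k)^+\le2^{-k}$, and put $\chi(y)=\#\{k\ge1:y_k\le y\}$. Then $\chi$ increases to infinity and $\E\int_0^S\chi(y)\,dy\le1$. Let $R(a)$ be one plus the length of the interval $\{y\ge0:\chi(y)<a\}$. Define
\[
\psi(0)=0,\qquad\psi(z+1)=\psi(z)+\frac1{(z+1)\,R(\psi(z)+1)} .
\]
The increments of $\psi$ are at most $1$, and $\psi$ is unbounded because the harmonic series diverges. With $r$ running over the residual sizes at server $i$, set
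\[
V=\sum_i\sum_r\int_0^r\max\{\psi(q_i),\chi(y)\}\,dy,\qquad
D=\sum_{i:\,q_i>0}\frac{C_{(i)}}{q_i}\sum_r\max\{\psi(q_i),\chi(r)\}.
\]
Service lowers $V$ at rate $D$, and departures do not raise it.

Suppose a job joins a server that holds $z$ jobs. Each of the $z$ existing integrals there grows by at most $(\psi(z+1)-\psi(z))R(\psi(z)+1)=1/(z+1)$. The new integral has mean at most $\psi(z+1)/\mu+1$. The mean jump of $V$ is thus at most $c+\psi(z)/\mu$, where $c=2+1/\mu$. Since $z\ge n$ with probability $\varphi_N(s_n)$, Lemma~\ref{lem:load} shows that arrivals raise $V$ at mean rate at most
\[
N\lambda c+\frac N\mu\sum_{n\ge1}\big(\psi(n)-\psi(n-1)\big)\lambda\varphi_N(s_n)
\le N\lambda c+\rho_N\sum_iC_{(i)}\psi(q_i)\le N\lambda c+\rho_ND .
\]
Let $\tau$ be the first time the system is empty, and let $V_0$ be the initial value of $V$. The sum of the arrival jumps up to time $t$ has finite mean, because $\psi(z)\le z$. As $V\ge0$, it follows that
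\[
(1-\rho_N)\,\E\int_0^{\tau\wedge t}D\,dt'\le V_0+N\lambda c\,\E[\tau\wedge t].
\]
A bound on $D$ bounds every $q_i$, and then every residual size. So there is a $w$ such that $(1-\rho_N)D\ge N\lambda c+1$ whenever $W>w$. Letting $t\to\infty$ gives
\[
\E\tau\le V_0+(N\lambda c+1)\,\E\int_0^\tau\mf 1\{W\le w\}\,dt\le V_0+(N\lambda c+1)\,t_w/p_w .
\]
For the last inequality, cover the times before $\tau$ at which $W\le w$ by successive intervals of length $t_w$, each starting at such a time. Given the past, each interval empties the system with probability at least $p_w$.

The empty state is therefore reached from every state. Just after an arrival to the empty system we have $\E V\le c$, so the busy periods have finite mean. The process thus regenerates at the empty state with finite mean cycle length, and it is positive Harris recurrent.

{\em Necessity.} An invariant probability gives positive mass to some set $\{W\le w\}$, and hence some mass $p>0$ to the empty state. By the ergodic theorem, a stable system is empty for a long-run fraction $p$ of the time. Jobs whose two samples both lie in the classes $\I$ bring work at rate $N\lambda\varphi_N(\gamma_\I)/\mu$. Whenever the system is empty, the servers of those classes have completed all such work. Therefore $\lambda\varphi_N(\gamma_\I)\le(1-p)\sum_{j\in\I}\gamma_j\mu_j$ for every $\I$, and $\rho_N\le1-p$.

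\subsection{Proof of Proposition~\ref{prop:ode}}
\label{app:ode}

i) The equation $\dot{\mf u}=\beta(F(\mf u)-\mf u)$ is equivalent to
\begin{equation}
\mf u(t)=e^{-\beta(t-r)}\mf u(r)+\int_r^t\beta e^{-\beta(t-y)}F(\mf u(y))\,dy,\qquad t\ge r\ge0.
\label{eq:int}
\end{equation}
The right side is an average of $\mf u(r)$ and values of $F$. Let $K\subseteq\Ub^M$ be closed and convex, with $\mf g\in K$ and $F(K)\subseteq K$. With $r=0$ and $\mf u(0)$ replaced by $\mf g$, the right side maps $C([0,t_0],K)$ into itself. Since $F$ is Lipschitz, this map is a contraction for some $t_0>0$ that does not depend on $\mf g$. So there is a unique solution in $K$ for all time. Taking $K=\Ub^M$ proves i), and we see that the solution stays in every such $K$.

iii) Let $\mf g$ be proper. Let $\mf u^*,\mf u_*\in\Ub^M$ be the coordinatewise upper and lower limits of $\mf u(t,\mf g)$ as $t\to\infty$. Letting $t\to\infty$ in~\eqref{eq:int} gives $\mf u^*\le F(\sup_{y\ge r}\mf u(y))$, and then letting $r\to\infty$ gives $\mf u^*\le F(\mf u^*)$. In the same way $\mf u_*\ge F(\mf u_*)$. By~\eqref{eq:super},
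\[
\mf P\le\mf u_*\le\mf u^* .
\]
It remains to show that $d_\infty(\mf u^*)=0$, for then~\eqref{eq:sub} and Lemma~\ref{lem:ident} give $\mf u^*=\mf P$.

Fix $\varepsilon\in(0,1)$, and repeat the construction of $\mf P$ from the state whose entries equal $\varepsilon$ at all levels $n\ge1$. By~\eqref{eq:avg} and monotonicity the iterates increase, and each equals $\varepsilon$ at all high enough levels. By~\eqref{eq:sub} and Lemma~\ref{lem:load}, they satisfy $d_{n+1}\le\rho\,d_n+\varepsilon d_0$. Their limit $\mf Q$ is therefore a fixed point with all entries at least $\varepsilon$ and with $d_\infty(\mf Q)\le\varepsilon d_0/(1-\rho)$.

Choose $k$ with $g_k^{(j)}\le\varepsilon$ for all $j$, and shift $\mf Q$ by setting $B_n^{(j)}=Q_{(n-k)^+}^{(j)}$. Then $\mf g\le\mf B$. Also $F(\mf B)\le\mf B$, because $\mf B$ equals $1$ at levels $n\le k$ and equals $F(\mf B)$ at levels $n>k$. By part i), the solution stays in $K=\{\mf v\in\Ub^M:\mf v\le\mf B\}$. Hence $d_\infty(\mf u^*)\le\varepsilon d_0/(1-\rho)$, and we let $\varepsilon\to0$.

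Conversely, suppose that $\inf_ng_n^{(j)}=c>0$ for some $j$. By~\eqref{eq:avg} and part i), the solution stays in the closed convex set $\{\mf v\in\Ub^M:v_n^{(j)}\ge c\text{ for all }n\}$, which does not contain $\mf P$.

\subsection{Proof of Proposition~\ref{prop:process}}
\label{app:process}

By~\eqref{eq:gen} with $f(y)=y$, for $t\le t_0$,
\[
\mf x_N(t)=\mf x_N(0)+\int_0^t\mf h(\mf x_N(r))\,dr+\mf m(t)+O(1/N),
\]
where each $m_n^{(j)}$ is a martingale starting at zero. Its jumps have size $O(1/N)$ and occur at rate $O(N)$, so $\E[m_n^{(j)}(t_0)^2]=O(1/N)$ uniformly in $j$ and $n$. Doob's inequality gives
\[
\E\sup_{t\le t_0}\|\mf m(t)\|^2\le\sum_{j,n}\frac{4\,\E[m_n^{(j)}(t_0)^2]}{(n+1)^2}=O(1/N).
\]
Subtract the integral form of~\eqref{eq:ode}. Since $\mf h$ is Lipschitz, Gronwall's inequality gives the stated bound. The argument uses only the jump rates, so it applies equally if some servers start with infinitely many jobs. The two consequences follow because $\Ub^M$ is bounded and continuous functions on it are uniformly continuous.

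\end{document}
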